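# Understanding Softmax Heads for Time Series: Smooth Embeddings, Multiscale Sketches, and the Price of the Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Many forecasting models cut the real line into $V$ bins and predict a bin with a softmax head of width $d\ll V$. The logits of such a head have low rank, and this "softmax bottleneck" prevents it from representing even mixtures of two Gaussians exactly. In this paper, we determine how much cross-entropy the bottleneck costs. We first show that a smooth embedding of the bins handles all log-concave forecasts at a width independent of $V$, but needs polynomial width once two components are mixed. We then construct a multiscale random embedding for mixtures, and prove a lower bound against every embedding. For mixtures of $k\ge2$ Gaussian or log-concave components, the optimal Kullback–Leibler error is
$$\Theta\big(\min\{\log V,\ k\log^2V/d\}\big)$$
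whenever $k\le\sqrt V$ and $d\le k\log^2V\exp(\log^{1/3}V)$. In particular, width $\Theta(k\log^2V/\varepsilon)$ is necessary and sufficient for a fixed error $\varepsilon$ as $V\to\infty$. Up to logarithmic factors, the same law holds for nearly linear widths and for arbitrary unimodal components.

## 1 Introduction

Real-valued targets are often predicted by classification, e.g., in time series (Ansari et al., 2024), audio (van den Oord et al., 2016), and reinforcement learning (Farebrother et al., 2024). The model quantizes the target and reuses the softmax head of a language model. The main alternative is to output the parameters of a mixture distribution (Bishop, 1994; Salimans et al., 2017; Woo et al., 2024). The softmax head appears to be the more flexible choice, since it assumes no parametric form. However, its logits lie in a $d$-dimensional affine space, a restriction that Yang et al. (2018) named the *softmax bottleneck*. This raises a basic question: how wide must a softmax head be to do the job of a mixture head?

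Algebraic rank gives a pessimistic answer. To reproduce a flat background plus one spike at an arbitrary position, a head needs $d\ge V-2$. Yet models are scored by cross-entropy, and a rank obstruction does not say how much of it is lost. Classical approximation bounds for exponential families require a uniformly smooth log-density (Barron & Sheu, 1991), which mixtures with components of very different scales do not have. We are not aware of an earlier quantitative answer for mixtures on ordered bins, and the minimax formulation below is ours.

Our starting point is an idea of Yu et al. (2025), who studied the input side of time-series Transformers. The tokens of a time series come from a one-dimensional set. Smooth functions on such a set span a space of low numerical rank, and a small sketch then retains what matters in that space. We carry this idea to the output layer. It applies directly to a single log-concave component. For a mixture, we instead use a random dyadic sketch that covers all locations and scales at once, and doing so turns out to be optimal. Our contributions are the following:

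1. **Forecast shape and rank structure.** A Chebyshev embedding approximates every log-concave forecast at a width independent of $V$. On mixtures of two Gaussians, it needs width $\Omega(V^{1/4})$. (See section 2.)
2. **From multiscale logits to low-rank heads.** One random embedding, built on the dyadic intervals, approximates all mixtures of $k$ unimodal distributions. Its width is linear in $k$ and quadratic in $\log V$. (See section 3.)
3. **Stacking spikes.** We prove a matching lower bound. It allows arbitrary real weights, and it holds on average over an explicit distribution of forecasts. (See section 4.)
4. **A width law.** We combine these bounds, and show that the sharpness of the forecasts can replace the number of bins. (See section 5.)

Appendix A discusses related work and the origin of our tools. All proofs are in Appendices B to E.

## 2 Forecast Shape and Rank Structure of Logits

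In this section, we define the error of a head and examine how far a smooth embedding can go. We write $[V]=\{1,\dots,V\}$ for the ordered bins, $u$ for the uniform distribution on them, and $\ell=\log V$. Logarithms are natural. The letters $c,C>0$ denote absolute constants that may change from line to line.

A *softmax head of width $d$* consists of an output embedding $\mathbf E\in\mathbb R^{V\times d}$ and a bias $\mathbf b\in\mathbb R^V$. Given a hidden state $\mathbf h\in\mathbb R^d$, it predicts $q_{\mathbf h}=\operatorname{softmax}(\mathbf E\mathbf h+\mathbf b)$. The hidden state may depend on the context in any way, while $\mathbf E$ and $\mathbf b$ are shared by all contexts. For a distribution $p$ on $[V]$ and a class $\mathcal P$ of such distributions, we set
$$\operatorname{err}(p;\mathbf E,\mathbf b)=\inf_{\mathbf h}\mathrm{KL}(p\,\|\,q_{\mathbf h}),\qquad \operatorname{Err}_d(\mathcal P)=\inf_{\mathbf E,\mathbf b}\ \sup_{p\in\mathcal P}\operatorname{err}(p;\mathbf E,\mathbf b).$$
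This is the excess cross-entropy that remains when the rest of the network is arbitrarily powerful. Predicting $u$ shows that $\operatorname{Err}_d\le\ell$.

We consider mixtures of at most $k$ components, with arbitrary weights, of three kinds:

- In $\mathcal G_k$, the components are **Gaussian**: $p(x)\propto\exp(-(x-\mu)^2/2\sigma^2)$ on $[V]$, for any $\mu\in\mathbb R$ and $\sigma>0$.
- In $\mathcal L_k$, they are **log-concave**: the support is an interval, and $p(x)^2\ge p(x-1)p(x+1)$. Examples are binned logistic, Laplace, and uniform laws.
- In $\mathcal U_k$, they are **unimodal**: nondecreasing up to some bin and nonincreasing afterwards. Examples are binned Student and log-normal laws.

Thus, $\mathcal G_k\subset\mathcal L_k\subset\mathcal U_k$.

The natural low-rank embedding of an interval is the *Chebyshev embedding*, which Yu et al. (2025) use for inputs. Its entries are $\mathbf E^{\rm Cheb}_{x,j}=T_j((2x-V-1)/(V-1))$ for $1\le j\le d$. Up to an additive constant, its logits are the polynomials of degree at most $d$.

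**Theorem 1.** The following statements hold for the Chebyshev embedding of width $d\ge1$:

1. **(One component is compressible.)** For every $\delta>0$, there is a $d(\delta)$ such that $\operatorname{err}(p;\mathbf E^{\rm Cheb},\mathbf 0)\le\delta$ for all $d\ge d(\delta)$, all $V\ge2$, and all $p\in\mathcal L_1$.
2. **(Two components defeat this embedding.)** If $d\le V^{1/4}/10$, then $\sup_{p\in\mathcal G_2}\operatorname{err}(p;\mathbf E^{\rm Cheb},\mathbf 0)\ge1/5$.

The proof is in Appendix B. The first statement holds because polynomials are closed under translation and dilation, so the embedding can zoom in on any single component. It cannot zoom in on two scales together. The second statement leaves open whether the fault lies with the embedding or with the softmax itself.

## 3 From Multiscale Logits to Low-rank Heads

In section 2, we asked the logits to be smooth on one common scale. We now use a measure of smoothness that weighs all scales equally. For $f:[V]\to\mathbb R$, define the energy
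$$\mathcal H(f)=\sum_{x\ne y}\frac{(f(x)-f(y))^2}{(x-y)^2}.\tag{1}$$
The log-probabilities of a mixture can have arbitrarily large energy. However, cross-entropy allows us to raise small probabilities, as long as we add little total mass. For a fixed tolerance, giving each component power-law tails brings the energy down to $O(k\ell)$, wherever the components sit and however narrow they are.

A function of small energy is a sum of local constants with small coefficients, and we can sketch those coefficients. Let $V'$ be the least power of two with $V'\ge V$. For each dyadic interval $I\subset[V']$, draw an independent uniform vector $\mathbf g_I\in\{\pm1\}^d$. The *dyadic embedding* of a bin $x\in[V]$ is
$$\mathbf E^{\rm dyad}_{x}=\sum_{I\ni x}\mathbf g_I .$$

**Theorem 2.** Let $Ck\ell\le d\le cV$, and let $\Lambda=\log\max\{4,\,d/(k\ell^2)\}$. With probability at least $1-e^{-cd}$, the dyadic embedding with zero bias satisfies both of the following statements:

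1. **(Log-concave components.)** For every $p\in\mathcal L_k$, there is an $\mathbf h$ with
$$\mathrm{KL}(p\,\|\,q_{\mathbf h})+\|\mathbf h\|_2^2\le C\,\frac{k\ell(\ell+\Lambda^3)}{d}.$$
2. **(Unimodal components.)** For every $p\in\mathcal U_k$, there is an $\mathbf h$ with
$$\mathrm{KL}(p\,\|\,q_{\mathbf h})+\|\mathbf h\|_2^2\le C\,\frac{k\ell^2\Lambda^2}{d}.$$

The proof is in Appendix C. The two factors of $\ell$ have different sources. One is the energy of a component. The other is the number of dyadic intervals that contain a bin, which sets the variance of the sketching noise. Note that one draw of the embedding serves the whole class. The theorem also needs no extreme weights: the entries of the embedding are integers of size $O(\ell)$, and the hidden state has small norm.

## 4 Stacking Spikes: Why No Head Does Better

A learned embedding need not resemble either of our constructions. It may also produce very negative logits, which cross-entropy penalizes only linearly. A small error therefore does not imply that the logits are accurate entrywise or in mean square, and the usual lower bounds on approximate rank do not apply. The next theorem covers all embeddings.

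**Theorem 3.** For every $\gamma\in(0,1/2]$, there are constants $c_\gamma,V_\gamma>0$ with the following property. Let $V\ge V_\gamma$ and $1\le r,d\le V^{1-\gamma}$. Draw $S=(x_1,\dots,x_r)$ with independent uniform entries in $[V]$, and let
$$p_S=\frac12u+\frac1{2r}\sum_{j=1}^r\delta_{x_j}.$$
Then, every head $(\mathbf E,\mathbf b)$ of width $d$ satisfies
$$\mathbb E_S\operatorname{err}(p_S;\mathbf E,\mathbf b)\ \ge\ c_\gamma\min\Big\{\ell,\ \frac{r\ell^2}{d}\Big\}.$$

The proof, in Appendix D, has two steps. First, a head with error $\varepsilon$ can raise $r$ random bins by a height of order $\ell$ while barely disturbing the others. Logits can be added, and independent disturbances accumulate slowly. We can therefore stack about $\ell/\varepsilon$ solutions before the disturbance reaches the height of the spikes. Second, a volume argument shows that each of the resulting $r\ell/\varepsilon$ spikes uses up about $\ell$ dimensions.

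The law of $S$ does not depend on the head. Hence, Theorem 3 bounds the population loss on one fixed prediction task, for every network that ends in a softmax head of width $d$.

## 5 Combining the Bounds: How Wide Should a Head Be?

In this section, we turn Theorems 2 and 3 into a width law. Both corollaries are proved in Appendix E.

**Width in terms of the number of bins.** The distribution $p_S$ is a limit of mixtures of $r+1$ Gaussians, so the two theorems apply to the same classes.

**Corollary 1.** Fix $\gamma\in(0,1/2]$, and let $V$ be sufficiently large in terms of $\gamma$. Let $2\le k\le V^{1-\gamma}$ and $1\le d\le V^{1-\gamma}$. Set $\delta=\min\{\ell,k\ell^2/d\}$, and let $\Lambda$ be as in Theorem 2. Then,
$$c_\gamma\delta\le\operatorname{Err}_d(\mathcal G_k)\le\operatorname{Err}_d(\mathcal L_k)\le C\Big(1+\frac{\Lambda^3}{\ell}\Big)\delta,\qquad c_\gamma\delta\le\operatorname{Err}_d(\mathcal U_k)\le C\Lambda^2\delta .$$
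The bounds for $\mathcal U_k$ also hold when $k=1$.

For $\mathcal G_k$ and $\mathcal L_k$, the bounds match up to a constant whenever $d\le k\ell^2\exp(\ell^{1/3})$. In particular, fix $\varepsilon\in(0,1]$ and let $2\le k\le\sqrt V$. For all large $V$, the least width with error at most $\varepsilon$ is
$$\Theta\Big(\frac{k\log^2V}{\varepsilon}\Big),$$
with absolute constants. By comparison, a mixture of $k$ softmaxes of width two represents $\mathcal G_k$ exactly. The bottleneck thus costs a factor of $\log^2V/\varepsilon$ in the number of outputs that the network must supply.

**Width in terms of sharpness.** The hard instances have spikes that are one bin wide. If the forecasts are less sharp, then additional bins cost nothing. Let $\mathcal L_{k,R}$ and $\mathcal U_{k,R}$ consist of the mixtures whose components put mass at most $R/V$ on every bin.

**Corollary 2.** Suppose that $R$ divides $V$, and that the hypotheses of Corollary 1 hold with $R$ in place of $V$. Then, its bounds for $\mathcal L_k$ and $\mathcal U_k$ hold for $\mathcal L_{k,R}$ and $\mathcal U_{k,R}$, with $\ell=\log R$.

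## 6 Conclusion

We have determined the cost of the softmax bottleneck for mixtures on ordered bins. The one-dimensional structure that makes time-series inputs compressible also makes their forecasts compressible, provided that the embedding resolves every scale. Our results concern expressiveness and make no claim about training. We have not optimized the constants. Two gaps remain: a factor $\Lambda^2$ for general unimodal components, and a factor $1+\Lambda^3/\ell$ for Gaussian and log-concave ones. The latter matters only beyond the range of widths stated above.

## A Related Work

### A.1 The Softmax Bottleneck

Yang et al. (2018) identified the rank obstruction to exact representation and proposed mixtures of softmaxes. Ganea et al. (2019) related the optimal cross-entropy to a maximum-entropy problem, and Chang & McCallum (2022) gave geometric obstructions to multimodal predictions. More recently, Godey & Artzi (2026) showed that width two suffices to match the most likely token and its probability. Yang et al. (2026) deduced a strictly positive Kullback–Leibler gap from a rank obstruction. Izzo (2026) found empirically that samples of next-token distributions admit accurate low-rank logits. Our results quantify the loss as a function of width, vocabulary size, and number of components.

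### A.2 Approximating Distributions

A head is an exponential family. Barron & Sheu (1991) obtained error $O(d^{-2s})$ for log-densities with $s$ square-integrable derivatives, with constants that depend on the density. At the other extreme, a bounded error on all distributions requires dimension proportional to $V$ (Rauh, 2013). Birgé (1987) showed that a fixed histogram with $O(\log V)$ pieces approximates every monotone distribution to a fixed accuracy in total variation. Mixtures of unimodal distributions also have short histograms (Chan et al., 2013). There, however, the partition depends on the distribution, whereas an output embedding must be fixed in advance.

### A.3 Low-rank Structure and Sketching

Besides Yu et al. (2025), the closest work concerns entrywise low-rank approximation (Udell & Townsend, 2019). For a single spike on a flat background, the logit matrix is about $\ell$ times the identity, up to a constant shift. Approximating it to constant entrywise error requires rank $\Omega(\ell^3/\log\ell)$ (Alon, 2009). Entrywise approximation of the logits therefore cannot give Theorem 2.

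Several of our tools are classical. Dyadic sketches are standard in streaming algorithms (Cormode & Muthukrishnan, 2005), and random subspaces entered approximation theory with Kashin (1977). Lemma 3 is an application of the low-$M^*$ estimate (Pajor & Tomczak-Jaegermann, 1986; Gordon, 1988). Lemma 4 adapts the shrinking argument from the analysis of universal portfolios (Blum & Kalai, 1999).

## B Envelopes and the Proof of Theorem 1

Throughout the proofs, we write $\langle p,f\rangle=\sum_xp(x)f(x)$ and $\varphi(y)=e^y-1-y$. The function $\varphi$ is convex and nonnegative, with $\varphi(0)=0$. For $y\in\mathbb R$ and positive distributions $p,q$, we have
$$|y|\le1+\varphi(y),\qquad \mathrm{KL}(p\,\|\,q)=\langle p,\varphi(\log(q/p))\rangle.\tag{2}$$

We also record that, for a fixed head,
$$p_n\to p\quad\Longrightarrow\quad\operatorname{err}(p;\mathbf E,\mathbf b)\le\sup_n\operatorname{err}(p_n;\mathbf E,\mathbf b).\tag{3}$$
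Indeed, for any $\theta\in(0,1)$, we eventually have $p_n\ge\theta p$. Writing $H$ for entropy, this gives $\theta\,(H(p)+\mathrm{KL}(p\|q))\le H(p_n)+\mathrm{KL}(p_n\|q)$ for all $q$. Take the infimum over $\mathbf h$, let $n\to\infty$, and then let $\theta\to1$.

Both upper bounds rest on the following lemma. Its proof writes a unimodal distribution as a stack of intervals, and gives each interval a steep edge followed by a light power-law tail.

**Lemma 1.** Let $V\ge2$, $0<\varepsilon\le1/4$, and $\Lambda=\log(1/\varepsilon)$. For every unimodal distribution $p$ on $[V]$, there is a positive unimodal function $P$ on $[V]$ such that
$$P\ge p,\qquad\sum_xP(x)\le1+8\varepsilon,\qquad\mathcal H(\log P)\le C\Lambda^2(\ell+\Lambda).$$
If $p$ is log-concave, then $P$ can be chosen so that, in addition,
$$\mathcal H(\log P)\le C(\ell+\Lambda^3),\qquad|\log P(x)-\log P(y)|\le2\varepsilon^{-2}(\max p)\,|x-y|.$$

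*Proof.* Set $A=2+1/\varepsilon$ and $\kappa(z)=\max\{z^{-A},\varepsilon z^{-2}\}$ for $z\ge1$. For a finite interval $J\subset\mathbb Z$ and $x\in\mathbb Z$, define
$$z_J(x)=|J|+\operatorname{dist}(x,J),\qquad\kappa_J(x)=\frac1{|J|}\,\kappa\Big(\frac{z_J(x)}{|J|}\Big).$$
Then, $\kappa_J=1/|J|$ on $J$, and $\sum_{x\in\mathbb Z}\kappa_J(x)\le1+2\int_1^\infty\kappa\le1+4\varepsilon$.

**Claim.** Let $P=\sum_Jw_J\kappa_J$ be a finite sum with positive weights. Suppose that every $J$ contains a common point $m\in[V]$ and satisfies $0<n_-\le|J|\le n_+$. Then, $f=\log P$ satisfies
$$\mathcal H(f)\le C\big(\ell+\Lambda^2(\Lambda+\log(n_+/n_-))\big).\tag{4}$$

To prove the claim, note first that $P$ is nonincreasing away from $m$. Put $t_x=1+|x-m|$, so that
$$\max\{|J|,t_x\}\le z_J(x)\le2\max\{|J|,t_x\}.$$
The function $\log\kappa(z)$ is $A$-Lipschitz in $\log z$. Moreover, $\log\kappa(z)+2\log z$ takes values in $[-\Lambda,0]$ and is constant for $z\ge2$. We also have $|f(x)-f(y)|\le\max_J|\log\kappa_J(x)-\log\kappa_J(y)|$. Hence, for $x,y\in\mathbb Z$ with $t_x\le t_y$,
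$$|f(x)-f(y)|\le\frac{A|x-y|}{\max\{n_-,t_x\}},\qquad|f(x)-f(y)|\le\Lambda+2\log\frac{2t_y}{t_x}.\tag{5}$$
If $t_x\ge2n_+$, then (5) holds with $A$ replaced by $2$ and $\Lambda$ by $0$. If $t_y\le n_-/A$, then (5) gives $|f(x)-f(y)|\le|x-y|/t_y\le2$. We call a pair *regular* in these two cases, and *critical* otherwise. Regular pairs satisfy
$$|f(x)-f(y)|\le\min\Big\{\frac{2|x-y|}{t_x},\ 2+2\log\frac{2t_y}{t_x}\Big\}.\tag{6}$$
It suffices to sum (1) over pairs with $t_x\le t_y$. On $[V]$, each value of $t_x$ is at most $V$ and occurs at most twice.

*Far pairs.* If $|x-y|\ge t_x/2$, then $|x-y|\ge t_y/3$. By (5) and (6), these pairs contribute at most
$$C\sum_{t'=1}^V\frac1{t'^2}\sum_{t=1}^{t'}\Big[\Big(1+\log\frac{t'}t\Big)^2+\Lambda^2\,\mathbf 1\{t<2n_+,\ t'>n_-/A\}\Big]\le C\ell+C\Lambda^2\Big(1+\log\frac{An_+}{n_-}\Big).$$

*Near pairs.* If $j=|x-y|<t_x/2$, then $x$ and $y$ lie on the same side of $m$, and $t_y=t_x+j$. By (6), the regular near pairs contribute at most $\sum_x2/t_x\le C\ell$.

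For the critical near pairs, fix a side of $m$. Write $F(t)$ for the value of $f$ at the integer $x$ on that side with $t_x=t$, so that $F$ is nonincreasing. Group the pairs by the power of two $T$ with $T\le t_x<2T$. Only $n_-/(3A)<T<2n_+$ can occur, and $j<T$.

Put $v_T=F(T)-F(4T)$. By (5), each difference in the group is at most $\min\{Aj/T,4\Lambda\}$. For a fixed $j$, these differences sum to at most $jv_T$, by telescoping. The group therefore contributes at most
$$v_T\sum_{1\le j<T}\frac{\min\{Aj/T,4\Lambda\}}{j}\le v_T\big(1+4\Lambda(1+\log A)\big)\le C\Lambda^2v_T.$$
Telescoping once more and using (5), we get $\sum_Tv_T\le C(\Lambda+\log(n_+/n_-))$. Since $\log A\le C\Lambda$, this proves (4).

**The unimodal case.** Let $m$ be a mode of $p$. The superlevel sets of $p$ are intervals containing $m$, so $p=\sum_Jw_J\mathbf 1_J/|J|$ with $\sum_Jw_J=1$. Take $P=\sum_Jw_J\kappa_J$, and apply (4) with $n_-=1$ and $n_+=V$.

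**The log-concave case.** Let $m$ be a mode, put $s=1/p(m)\ge1$, and extend $p$ by zero to $\mathbb Z$. Suppose that $p(x)=e^{-\beta}/s$ and $|x-m|=n\ge1$. Log-concavity between $m$ and $x$ gives
$$1\ge\frac1s\int_0^ne^{-\beta y/n}\,dy\ge\frac{n}{s(1+\beta)}.$$
Hence, for all $x$,
$$p(x)\le s^{-1}e^{1-|x-m|/s}.\tag{7}$$

Define $p'(x)$ to be $p(m)$ if $|x-m|\le\varepsilon s$, to be $p(x)$ if $\varepsilon s<|x-m|\le16\Lambda s$, and to be zero otherwise. This function is unimodal and has mass at most $1+2\varepsilon$. Its nonempty superlevel sets at positive levels have lengths between $n_-=\varepsilon s$ and $n_+=48\Lambda s$.

Write $p'=\sum_Jw_J\mathbf 1_J/|J|$, so that $\sum_Jw_J/|J|=1/s$, and take $P=\sum_Jw_J\kappa_J$. Its mass is at most $(1+2\varepsilon)(1+4\varepsilon)\le1+8\varepsilon$. For $|x-m|\le16\Lambda s$, we have $P(x)\ge p'(x)\ge p(x)$. For $y=|x-m|/s>16\Lambda$, we have $z_J(x)\le4ys$, and so
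$$P(x)\ge\sum_J\frac{w_J}{|J|}\,\varepsilon\Big(\frac{\varepsilon}{4y}\Big)^2=\frac{\varepsilon^3}{16y^2s}\ge\frac{e^{1-y}}s\ge p(x).$$
Since $\log(n_+/n_-)\le C\Lambda$, the energy bound follows from (4). The Lipschitz bound follows from (5). ∎

*Proof of Theorem 1.* **One component.** Fix $\varepsilon\in(0,1/4]$. For $p\in\mathcal L_1$, let $f=\log P$ be given by Lemma 1. If a polynomial $Q$ satisfies $Q\le f$ on $[V]$, then
$$\mathrm{KL}(p\,\|\operatorname{softmax}Q)\le\langle p,f-Q\rangle+8\varepsilon.$$
By linear programming duality, the maximum of $\langle p,Q\rangle$ over such $Q$ of degree at most $d$ equals $\min_q\langle q,f\rangle$. Here, $q$ ranges over the distributions on $[V]$ whose first $d$ moments agree with those of $p$.

Rescale both distributions by $x\mapsto y=(x-m)/s$. In this variable, $f$ is $2\varepsilon^{-2}$-Lipschitz. The error is therefore at most $8\varepsilon+2\varepsilon^{-2}\omega_d$, where $\omega_d$ is the supremum of the Wasserstein distance $W_1$ over all such rescaled pairs and all $V$. It remains to show that $\omega_d\to0$.

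Take any sequence of rescaled pairs $(p_n,q_n)$ whose first $d_n\to\infty$ moments agree. By (7), we have $\int e^{|y|/2}\,dp_n\le5e$. Along a subsequence, $p_n$ thus converges weakly, and in every moment, to a law $\mu$ with a finite exponential moment. Such a law is determined by its moments. The moments of $q_n$ have the same limits, so $q_n\to\mu$ weakly by the method of moments. The second moments are bounded, and hence both sequences converge to $\mu$ in $W_1$. This proves $\omega_d\to0$.

**Two components.** Let $p=u/2+\delta_x/2$, which is a limit of members of $\mathcal G_2$. By (3), it suffices to show that every prediction $q$ has $\mathrm{KL}(p\|q)\ge1/5$. Suppose otherwise. The function
$$f=\log(2Vq)=\log(q/p)+\log(1+V\delta_x)$$
is the restriction of a polynomial of degree at most $d$. By (2) and $u\le2p$, it satisfies $\langle u,|f|\rangle\le3$.

Let $N=\max_{[1,V]}|f|$. Markov's inequality for polynomials gives $|f'|\le4d^2N/V$. Thus, $|f|\ge N/2$ on at least $V/(16d^2)$ bins, and $N\le96d^2$. It follows that $|f'|\le384d^4/V\le1/20$. Comparing eleven consecutive bins that include $x$, we get $q(x)\le e^{1/2}/11<0.15$. Since $p(x)\ge1/2$, Pinsker's inequality gives $\mathrm{KL}(p\|q)\ge2(0.35)^2>1/5$, a contradiction. ∎

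## C Proof of Theorem 2

The plan is to sketch the logarithm of an envelope. The sketching noise only has to be small on average under that envelope, and this average only has to be controlled up to a constant factor. A small family of reference measures therefore covers the whole class.

We may assume that $V=2^L$. Otherwise, we extend $p$ by zero to $[V']$; deleting the additional bins afterwards can only decrease the error. Let $M=2V-1$ be the number of dyadic intervals, and let $\boldsymbol\Phi\in\{0,1\}^{V\times M}$ be the incidence matrix of bins and intervals. Let $\mathbf G\in\{\pm1\}^{M\times d}$ have rows $\mathbf g_I$, so that $\mathbf E^{\rm dyad}=\boldsymbol\Phi\mathbf G$.

**Lemma 2.** There is a set $\mathcal N$ of at most $2^{6k(L+1)}$ distributions on $[V]$ with the following property. If $P\neq0$ is a sum of $k$ nonnegative unimodal functions and has mass at most $3$, then $P\le16\nu$ for some $\nu\in\mathcal N$.

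*Proof.* Let $u_{m,i}$ be uniform on $\{x\in[V]:|x-m|<2^i\}$. If $J\subset[V]$ is an interval containing $m$ and $i=\lceil\log_2|J|\rceil$, then $\mathbf 1_J/|J|\le4u_{m,i}$. Decomposing each summand into superlevel sets, we obtain
$$P\le4\sum_{j=1}^k\sum_{i=0}^Lw_{j,i}\,u_{m_j,i},\qquad w_{j,i}\ge0,\quad\sum_{j,i}w_{j,i}\le3.$$
Put $N=k(L+1)$ and $n_{j,i}=\lceil Nw_{j,i}\rceil$, so that $\sum n_{j,i}\le4N$. The distribution $\nu\propto\sum n_{j,i}u_{m_j,i}$ satisfies $P\le16\nu$. There are at most $V^k\binom{5N}{N}\le2^{6N}$ such distributions. ∎

For a distribution $\nu$ on $[V]$, define the sub-Gaussian seminorm of a function $\Delta$, and a norm on $\mathbb R^M$, by
$$\|\Delta\|_{\psi_2(\nu)}=\inf\{\tau>0:\langle\nu,e^{\Delta^2/\tau^2}\rangle\le2\},\qquad\|\mathbf a\|_\nu=\|\boldsymbol\Phi\mathbf a\|_{\psi_2(\nu)}+\frac{\|\mathbf a\|_2}{\sqrt M}.$$
We use two standard facts about the sign matrix $\mathbf G$ (Vershynin, 2018, Thm. 9.4.7 & 4.6.1). Here, $\mathbf z$ is a standard Gaussian vector in $\mathbb R^M$.

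- **Escape theorem.** If $\mathcal T$ is a subset of the unit sphere and $d\ge C(\mathbb E\sup_{\mathbf v\in\mathcal T}\mathbf z^\top\mathbf v)^2$, then $\mathcal T\cap\ker\mathbf G^\top=\emptyset$ with probability at least $1-2e^{-cd}$.
- **Smallest singular value.** With probability at least $1-2e^{-d}$, we have $\sigma_{\min}(\mathbf G)\ge\sqrt M-C\sqrt d$.

**Lemma 3.** Fix $\nu$, and let $\rho=C\sqrt{\ell/d}$ for a large enough $C$. With probability at least $1-2e^{-cd}$, every $\mathbf a\in\mathbb R^M$ satisfies $\min_{\mathbf h}\|\mathbf G\mathbf h-\mathbf a\|_\nu\le\rho\|\mathbf a\|_2$.

*Proof.* Each entry of $\boldsymbol\Phi\mathbf z$ is Gaussian with variance $L+1$. Put $\tau_0^2=4(L+1)$ and $Z=\langle\nu,e^{(\boldsymbol\Phi\mathbf z)^2/\tau_0^2}\rangle\ge1$, so that $\mathbb EZ=\sqrt2$. By Jensen's inequality,
$$\langle\nu,e^{(\boldsymbol\Phi\mathbf z)^2/(Z\tau_0^2)}\rangle\le Z^{1/Z}<2.$$
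Hence, $\|\boldsymbol\Phi\mathbf z\|_{\psi_2(\nu)}\le\tau_0\sqrt Z$, and $\mathbb E\|\mathbf z\|_\nu\le C\sqrt\ell$.

Let $\mathcal K$ be the unit ball of the norm dual to $\|\cdot\|_\nu$. The set $\mathcal T=\{\mathbf v/\rho:\mathbf v\in\mathcal K,\ \|\mathbf v\|_2=\rho\}$ is either empty or has Gaussian width at most $\mathbb E\|\mathbf z\|_\nu/\rho$. By the escape theorem, it misses $\ker\mathbf G^\top$ with the stated probability. As $\mathcal K$ is convex and contains the origin, every $\mathbf v\in\mathcal K\cap\ker\mathbf G^\top$ then has $\|\mathbf v\|_2<\rho$. By duality,
$$\min_{\mathbf h}\|\mathbf G\mathbf h-\mathbf a\|_\nu=\max\{\mathbf v^\top\mathbf a:\mathbf v\in\mathcal K,\ \mathbf G^\top\mathbf v=\mathbf 0\}\le\rho\|\mathbf a\|_2.\qquad∎$$

*Proof of Theorem 2.* Since $Ck\ell\le d\le cV$, a union bound shows that, with probability at least $1-e^{-cd}$, the conclusion of Lemma 3 holds for all $\nu\in\mathcal N$ and $\sigma_{\min}(\mathbf G)\ge\sqrt M/2$. We work on this event. Set $\varepsilon=\min\{1/4,k\ell^2/d\}$, so that $\Lambda=\log(1/\varepsilon)\le C\ell$.

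**The envelope.** Let $p=\sum_j\pi_jp_j$ be a mixture. Apply Lemma 1 to each component, and put $P=\sum_j\pi_jP_j$ and $f=\log P$. Then, $P\ge p$, and $P$ has mass at most $1+8\varepsilon\le3$. Since $|f(x)-f(y)|\le\max_j|\log P_j(x)-\log P_j(y)|$, we have
$$\mathcal H(f)\le\sum_j\mathcal H(\log P_j)\le CB,$$
where $B=k(\ell+\Lambda^3)$ for $\mathcal L_k$ and $B=k\ell\Lambda^2$ for $\mathcal U_k$. By Lemma 2, $P\le16\nu$ for some $\nu\in\mathcal N$.

**The sketch.** Let $a_I$ be the mean of $f$ on $I$ minus its mean on the parent of $I$, and let $a_{[V]}=0$. Then, $\boldsymbol\Phi\mathbf a=f-\langle u,f\rangle$. The squared coefficients of the two children of $I$ sum to at most twice the variance of $f$ on $I$. The dyadic intervals containing both $x$ and $y$ have distinct lengths, each a power of two exceeding $|x-y|$. Therefore,
$$\|\mathbf a\|_2^2\le\sum_I\frac1{|I|^2}\sum_{x,y\in I}(f(x)-f(y))^2\le\frac43\mathcal H(f).$$
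Choose $\tau=C\sqrt{B\ell/d}$ with $\tau\ge\rho\|\mathbf a\|_2$. Lemma 3 gives an $\mathbf h$ with $\|\mathbf G\mathbf h-\mathbf a\|_\nu\le\tau$. As $\rho\ge1/\sqrt M$, we get
$$\|\mathbf h\|_2\le\frac{2\|\mathbf G\mathbf h\|_2}{\sqrt M}\le2\tau+\frac{2\|\mathbf a\|_2}{\sqrt M}\le4\tau.$$

**The error.** Put $\Delta=\boldsymbol\Phi(\mathbf G\mathbf h-\mathbf a)$. Then, $q_{\mathbf h}\propto Pe^\Delta$ and $\langle P,e^{\Delta^2/\tau^2}\rangle\le32$. Since $P\ge p$,
$$\mathrm{KL}(p\,\|\,q_{\mathbf h})\le\log\langle P,e^\Delta\rangle-\langle p,\Delta\rangle.\tag{8}$$

If $\tau\le1$, then $\varphi(\Delta)\le\Delta^2e^{|\Delta|}\le C\tau^2e^{\Delta^2/\tau^2}$. Using $\log y\le y-1$ and (2), we bound the right side of (8) by
$$\langle P,\varphi(\Delta)\rangle+\langle P-p,1+\Delta\rangle\le2\langle P,\varphi(\Delta)\rangle+16\varepsilon\le C(\tau^2+\varepsilon).$$

If $\tau>1$, then $|\Delta|\le\tau^2/4+\Delta^2/\tau^2$ gives $\langle P,e^{|\Delta|}\rangle\le32e^{\tau^2/4}$. By Jensen's inequality and $p\le P$, the right side of (8) is at most $2\log\langle P,e^{|\Delta|}\rangle\le C\tau^2$.

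Finally, $\varepsilon\le B\ell/d$. In both cases, $\mathrm{KL}(p\|q_{\mathbf h})+\|\mathbf h\|_2^2\le CB\ell/d$, as claimed. ∎

## D Proof of Theorem 3

We begin with the volume argument. It says that a function from a low-dimensional space cannot be large at many random points unless its exponential moment is large as well.

**Lemma 4.** Let $\mathcal F$ be a linear space of functions on $[V]$ of dimension at most $D$, and let $x_1,\dots,x_K$ be independent and uniform on $[V]$. For $g\in\mathcal F$, put
$$\bar g=g-\langle u,g\rangle,\qquad X(g)=\sum_{i=1}^K\bar g(x_i),\qquad\Psi(g)=\log\langle u,e^{\bar g}\rangle.$$
Then, $\mathbb E\sup_{g\in\mathcal F}\,[X(g)-2K\Psi(g)]\le D\log4$.

*Proof.* We may assume that all functions in $\mathcal F$ have mean zero, and that $\dim\mathcal F=D\ge1$. The function $\Psi$ is convex, and $\Psi(g)\ge\|g\|_\infty/V-\log V$. Hence, $Z=\int_{\mathcal F}e^{-K\Psi}$ is finite, and $\pi=e^{-K\Psi}/Z$ is a probability density with a finite mean.

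Let $W=\int_{\mathcal F}e^{X-2K\Psi}$. Since $\mathbb Ee^{X(g)}=e^{K\Psi(g)}$, we have $\mathbb EW=Z$. For any $g_*\in\mathcal F$, substitute $(g_*+g)/2$ for the variable of integration. Convexity and Jensen's inequality give
$$W\ge2^{-D}e^{X(g_*)/2-K\Psi(g_*)}\int_{\mathcal F}e^{X/2-K\Psi}\ge2^{-D}Z\exp\Big(\frac{X(g_*)}2-K\Psi(g_*)+\frac12\int_{\mathcal F}X\pi\Big).$$
Consequently,
$$\sup_{g_*}\Big[\frac{X(g_*)}2-K\Psi(g_*)\Big]\le D\log2+\log\frac WZ-\frac12\int_{\mathcal F}X\pi.$$
Take expectations. The last term has mean zero, and $\mathbb E\log(W/Z)\le0$. ∎

*Proof of Theorem 3.* For each $S$, choose any prediction $q_S$ of the head, and let $\varepsilon=\mathbb E_S\mathrm{KL}(p_S\|q_S)$. There are finitely many $S$, so it suffices to bound $\varepsilon$ from below.

Let $\mathcal F$ be spanned by the columns of $\mathbf E$, the bias, and the constants. Its dimension is at most $d+2$. Write $u_S=r^{-1}\sum_j\delta_{x_j}$ and $\Delta_S=\log(q_S/p_S)$, and define
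$$g_S=\gamma\log(2Vq_S)=\gamma\Delta_S+\gamma\log(1+Vu_S)\in\mathcal F.$$

**One solution disturbs the background very little.** Away from the spikes, convexity gives $\varphi(g_S)\le\varphi(\Delta_S)/2$. At a spike, $g_S\ge\gamma\Delta_S$ and (2) give $\varphi(g_S)\le e^{g_S}+\varphi(\Delta_S)/2$. Using $u\le2p_S$, (2), and Hölder's inequality, we obtain
$$\langle u,\varphi(g_S)\rangle\le\mathrm{KL}(p_S\|q_S)+\frac1V\sum_{y\in\{x_1,\dots,x_r\}}(2Vq_S(y))^\gamma\le\mathrm{KL}(p_S\|q_S)+2\Big(\frac rV\Big)^{1-\gamma}.$$
Since $d\le V^{1-\gamma}$ and $1\le r\le V$, it follows that
$$\mathbb E_S\langle u,\varphi(g_S)\rangle\le\eta:=\varepsilon+2\min\{1,r/d\}.$$

Let $\mu=\mathbb E_Sg_S\in\mathcal F$, let $\zeta(y)=\mathbb E_S\varphi(g_S(y))$, and let $Y=\{y:\zeta(y)\le2\eta\}$. By Markov's inequality, $|Y|\ge V/2$. On $Y$, Jensen's inequality and (2) give $|\mu|\le1+2\eta$.

Define $\xi_S=\mathbf 1_Y(g_S-\mu)$. These functions lie in the fixed space $\mathbf 1_Y\mathcal F$, whose dimension is at most $d+2$. For every $y\in[V]$,
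$$\mathbb E_S\,\xi_S(y)=0,\qquad\mathbb E_S\,e^{\xi_S(y)}\le e^{2\eta}.\tag{9}$$
The second bound is trivial outside $Y$. On $Y$, its left side equals $e^{-\mu}(1+\mu+\zeta)\le e^\zeta$.

**One solution is high on its own spikes.** At each spike, $\log(1+Vu_S)\ge\log(V/r)\ge\gamma\ell$. Since $u_S\le2p_S$, (2) gives $\mathbb E_S\langle u_S,|\Delta_S|\rangle\le1+2\eta$. Each $x_j$ lies in $Y$ with probability at least $1/2$. Hence,
$$\mathbb E_S\langle u_S,\xi_S\rangle\ge\frac{\gamma^2\ell}2-(1+\gamma)(1+2\eta)\ge\frac{\gamma^2\ell}2-2-3\eta.\tag{10}$$

**Stacking.** Let $S_1,\dots,S_n$ be independent copies of $S$, and put $g=\sum_{i=1}^n\xi_{S_i}$. Together, the copies consist of $K=nr$ independent uniform points. We apply Lemma 4 to these points and the space $\mathbf 1_Y\mathcal F$.

By (9) and independence, each $\xi_{S_i}$ has mean zero at the points of the other copies. Also, $\mathbb E\langle u,g\rangle=0$. Thus, (9) and (10) give
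$$\mathbb EX(g)\ge K\Big(\frac{\gamma^2\ell}2-2-3\eta\Big),\qquad\mathbb E\Psi(g)\le\log\mathbb E\langle u,e^g\rangle\le2n\eta.$$
Put $\beta=\gamma^2\ell/4$, and choose $V_\gamma$ so that $\beta\ge56$. Lemma 4 now yields, for every integer $n\ge1$,
$$nr(\beta-7n\eta)\le(d+2)\log4\le5d.$$
If $\eta\le\beta/14$, take $n=\lfloor\beta/(14\eta)\rfloor\ge\beta/(28\eta)$. This gives $r\beta^2/(56\eta)\le5d$. In all cases,
$$\eta\ge\min\Big\{\frac\beta{14},\ \frac{r\beta^2}{280\,d}\Big\}.$$
Since $\beta\ge56$, the term $2\min\{1,r/d\}$ in $\eta$ is at most half of this minimum. We conclude that $\varepsilon\ge\min\{\beta/28,\ r\beta^2/(560d)\}$. ∎

## E Proofs of Corollary 1 and Corollary 2

The first corollary collects the preceding bounds. The second follows by merging neighboring bins.

*Proof of Corollary 1.* For the lower bounds, apply Theorem 3 with $r=k-1\ge k/2$. Every $p_S$ is a limit of members of $\mathcal G_k$, so (3) gives the claim. For $\mathcal U_1$, take $r=1$, and note that $p_S$ is then unimodal.

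For the upper bounds, $d\le V^{1-\gamma}\le cV$ when $V$ is large. If $d\ge Ck\ell$, then Theorem 2 applies and $\delta=k\ell^2/d$. Otherwise, $\operatorname{Err}_d\le\ell\le C\delta$. ∎

*Proof of Corollary 2.* **The lower bound.** Split $[V]$ into $R$ equal cells. Lift the instances of Theorem 3 from $[R]$ to $[V]$ by spreading each probability evenly over its cell. Their components are uniform on intervals and bounded by $R/V$, so they lie in $\mathcal L_{r+1,R}$. For $r=1$, they also lie in $\mathcal U_{1,R}$.

Let $p$ be constant on cells. Averaging the logits within each cell preserves their mean under $p$. By Jensen's inequality, it does not increase the normalizing constant. Thus, a head on $[V]$ yields a head on $[R]$ with the same width and no larger error on these instances, and Theorem 3 applies.

**The upper bound.** Cover $[V]$ by $Rd$ cells of $w=\lceil V/(Rd)\rceil$ consecutive integers, extending $p$ by zero. Let $\bar p$ be the distribution of the cell, and let $\hat p$ be $p$ averaged within cells. Convolution with a uniform window preserves unimodality and log-concavity (Keilson & Gerber, 1971), and so does regular subsampling. Hence, $\bar p$ belongs to $\mathcal U_k$ or $\mathcal L_k$, respectively, on $Rd$ bins.

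Take the head that Corollary 1 provides for these cells, and give every bin the embedding and bias of its cell. If $\bar q$ is a prediction on cells and $q$ is the corresponding prediction on $[V]$, then the chain rule gives
$$\mathrm{KL}(p\,\|\,q)\le\mathrm{KL}(\bar p\,\|\,\bar q)+\mathrm{KL}(p\,\|\,\hat p).$$
The first term obeys the claimed bound for a suitable $\bar q$, since $\log R\le\log(Rd)\le2\log R$.

For the second term, let $p_j$ be one component, and let $p_j^*(x)$ be its maximum over the cell of $x$. The oscillations of $p_j$ over the cells sum to at most $2R/V$. Using $\log y\le y-1$, we get
$$\mathrm{KL}(p_j\,\|\,\hat p_j)\le\sum_x\big(p_j^*(x)-p_j(x)\big)\le\frac{2(w-1)R}V\le\frac2d.$$
Joint convexity extends this bound to $p$. Finally, $2/d\le C\delta$, which completes the proof. ∎
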